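# A Square-Root Law for the Cost of Mirror Descent in Schrödinger Bridge Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online mirror descent (OMD) stabilizes a Schrödinger bridge (SB) solver by taking a geometric mean of its past estimates. Regret guarantees concern this exact iterate, whereas implementations replace it by a Gaussian mixture. We determine what the exact iterate costs. Suppose that the estimates are $K$-component Gaussian mixtures, that their covariances agree within a factor $\kappa$, and that their KL disagreement is at most $L$. We sample the iterate in time $\exp(O(\sqrt{\kappa L\log K}))$, up to a polynomial in the dimension, the number of estimates and the inverse accuracy. Rejection sampling needs time $e^L$. Under Gap-ETH, the smaller of these two exponents is optimal, and it also separates logarithmic from linear regret. For a budget $2^B$ below this threshold, the optimal KL error has order $\kappa L\log K/B$, and a single Gaussian attains it. Finally, we remove the mixture structure. Any convex tilt of a Gaussian or of the uniform measure on the hypercube can be sampled in time exponential only in the Gaussian width of its gradients or, up to a logarithm, in its Laplacian.

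## 1 Introduction

Data-driven SB solvers return noisy estimates. Han et al. (2025) proposed to treat these estimates $\pi_1^\circ,\pi_2^\circ,\dots$ as an online learning problem with costs $\mathrm{KL}(\cdot\Vert\pi_t^\circ)$, and analyzed the convergence and regret of OMD. The OMD iterate is a normalized geometric mean of the estimates. Their algorithm, the variational mirrored Schrödinger bridge (VMSB), fits a Gaussian mixture to each step, using the LightSB parameterization of Korotin et al. (2024).

However, a geometric mean of mixtures is not a mixture of the same size, and it can have exponentially many modes. It is therefore unclear whether VMSB, or any other algorithm, can deliver the guarantees of OMD in high dimension.

In this paper, we resolve this question up to constants in the exponent. The governing quantity is

$$\mathcal E=\min\bigl\{L,\ \sqrt{\kappa L\log K}\bigr\}.\tag{1}$$

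It does not involve the dimension, the number of estimates, or any separation between components. For example, take LightSB potentials with covariance $\varepsilon I$ and means in a ball of radius $R$. The exponent drops from $R^2/\varepsilon$ to $R\sqrt{\log K/\varepsilon}$.

**Table 1:** Methods for the geometric mean of $T$ mixtures. Polynomial factors are omitted.

| Method | Time | Worst-case error |
|---|---|---|
| Enumerating components | $K^{O(T)}$ | arbitrarily small |
| Rejection from the arithmetic mean | $e^{L}$ | arbitrarily small |
| Any $M$-component mixture, as in VMSB | any | $\Omega(\mathcal E)-\log M$ in KL (Proposition 2) |
| **Ours**, budget $B\le\mathcal E$ | $2^B$ | $O(\kappa L\log K/B)$ in KL |
| **Ours** | $e^{O(\mathcal E)}$ | arbitrarily small |

**Our contributions.**

- We sample the exact OMD iterate and estimate its normalizer in time $e^{O(\mathcal E)}$, up to polynomial factors. This gives logarithmic regret on adversarial streams (§4.1, §4.2).
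- We prove matching lower bounds under Gap-ETH, both for the threshold and for the error below it. We also show unconditionally that learners restricted to small Gaussian mixtures have linear regret (§4.3).
- We prove a general sampling theorem for convex log-potentials, which turns Gaussian-width gradient complexity into a bound on running time (§5).

## 2 Related Work

**Mirror descent and SB.** Léger (2021) and Aubin-Frankowski et al. (2022) interpreted the Sinkhorn algorithm as mirror descent. Han et al. (2025) introduced the online problem studied here. Chérief-Abdellatif et al. (2019) bounded the regret of online variational inference under convexity assumptions, which mixture targets do not satisfy.

**Geometric means of mixtures.** Normalized geometric means are known in statistics as logarithmic pools (Genest & Zidek, 1986). Ihler et al. (2003) developed samplers for products of Gaussian mixtures. The same measures arise inside algorithms for entropic barycenters, where Chizat & Vaškevičius (2023) sample them on a bounded domain by Langevin dynamics, at a cost exponential in $R^2/\varepsilon$. Altschuler & Boix-Adserà (2022) proved that Wasserstein barycenters are NP-hard by encoding graphs in point clouds, and our reduction is in a similar spirit. We are not aware of an earlier square-root upper bound, or of a tight lower bound, for this sampling problem.

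**Mean-field approximation and sampling.** Eldan (2018), Austin (2019) and Augeri (2021) showed that measures whose log-densities have a small gradient set admit mean-field approximations. These results are structural and do not give accurate samplers. Jain et al. (2019) obtained trade-offs between time and accuracy for the free energy of spin systems, with Gap-ETH lower bounds. The closest sampling result is that of Koehler et al. (2022) for approximately low-rank Ising models. It integrates over a fixed eigenspace of a quadratic Hamiltonian. Theorem 4 applies to non-quadratic functions, whose curved directions may change from point to point.

**Techniques.** We use Maurey's empirical method (Pisier, 1981), the leave-one-out argument for ridge regression (Mourtada & Rosasco, 2022), and the truncation argument for importance sampling (Chatterjee & Diaconis, 2018). We also use variational bounds for mixtures (Jaakkola & Jordan, 1998; Hershey & Olsen, 2007) and the duality of Toland (1978).

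## 3 General Properties of Mirror Descent Iterates

**Notation.** We identify measures with their densities. The letters $C,c$ denote positive constants that may change between lines, and $\xi$ is a standard Gaussian vector. Running times count real arithmetic operations, elementary functions and Gaussian draws. The lower bounds hold in any model of computation in which Assumption 3 is made.

**Pools.** Let $K\ge2$ and let

$$p_t=\sum_{k=1}^K\alpha_{tk}q_{tk},\qquad q_{tk}=\mathcal N(m_{tk},A_{tk}^{-1}),\qquad t=1,\dots,T,$$

be mixtures on $\mathbb R^d$. For a probability vector $\lambda$, their *pool* is

$$\pi=P/Z,\qquad P=\prod_tp_t^{\lambda_t},\qquad Z=\int P .$$

Every density $\rho$ satisfies

$$\sum_t\lambda_t\mathrm{KL}(\rho\Vert p_t)=\mathrm{KL}(\rho\Vert\pi)-\log Z.\tag{2}$$

Thus $\pi$ minimizes the average cost. We call the minimum $L_0=-\log Z\ge 0$ the *disagreement*.

**Assumption 1.** Numbers $\kappa\ge1$ and $L\ge L_0$ are given, and some matrix $A_0\succ0$ satisfies $A_0\preceq A_{tk}\preceq\kappa A_0$ for all $t,k$.

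The inequality between geometric and arithmetic means gives

$$\pi\le e^{L}\sum_t\lambda_tp_t,\tag{3}$$

which is the rejection bound in Table 1.

**OMD iterates are pools.** A LightSB model has conditionals $\pi_t^\circ(y|x)\propto e^{\langle x,y\rangle/\varepsilon}v_t(y)$, where $v_t$ is a Gaussian mixture. Each conditional is a Gaussian mixture with the same component covariances as $v_t$. With the source marginal fixed, an OMD step minimizes

$$\eta_t\mathrm{KL}(\cdot\Vert\pi_t^\circ)+(1-\eta_t)\mathrm{KL}(\cdot\Vert\pi_t).$$

Let $\eta_1=1$ and $\eta_t\in[0,1]$. By (2), the conditional after $T$ steps is the pool of $p_t=\pi_t^\circ(\cdot|x)$ with weights $\lambda_t=\eta_t\prod_{t<s\le T}(1-\eta_s)$.

A path of the learned process is obtained by drawing $y$ from this pool and joining $x$ to $y$ with a Brownian bridge. Conversely, every pool arises in this way at $x=0$. We therefore state all results for pools.

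## 4 The Cost of Exact Mirror Descent

### 4.1 Sampling from random sub-pools

Fix an integer $n$. Draw $t_1,\dots,t_n$ independently from $\lambda$, and draw $k_1,\dots,k_n$ independently and uniformly from $\{1,\dots,K\}$. The *random sub-pool* is the Gaussian

$$\hat q\ \propto\ \prod_{j=1}^nq_{t_jk_j}^{1/n}.\tag{4}$$

We use it as the proposal in the following procedure.

> **Algorithm 1: Resampling from random proposals.**
> **Input:** an unnormalized density $P$, a random density $\hat q$, and parameters $H\ge 1$ and $\delta$.
> 1. Set $M=\lceil H\log(1/\delta)\rceil$ and $M'=\lceil HM/\delta^2\rceil$.
> 2. For $i=1,\dots,M'$, let $\bar q_i$ be the average of $M$ fresh copies of $\hat q$. Draw $Y_i\sim\bar q_i$ and set $W_i=P(Y_i)/\bar q_i(Y_i)$.
> 3. Return $\hat Z=\frac1{M'}\sum_iW_i$, and return $Y=Y_i$ with probability proportional to $W_i$.

**Theorem 1 (Square-root law).** *Suppose Assumption 1 holds and $\delta\in(0,1/3]$. In time $e^{C\mathcal E}\mathrm{poly}(d,T,K,1/\delta)$ one can generate $Y$ and $\hat Z$ such that*

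$$\mathrm{TV}(\mathrm{Law}(Y),\pi)\le\delta,\qquad \mathbb E|\hat Z/Z-1|\le\delta .$$

*Sketch of Proof.* At each point $y$, the pool touches a scaled Gaussian determined by the posterior component probabilities at $y$. Guessing $n$ labels from these posteriors costs a factor $K^n$. The resulting sub-pool is unbiased in natural parameters, so its expected log-density loses an amount that does not depend on where it is evaluated. For $n\ge4\kappa$, this yields the pointwise bound

$$\pi\le K^ne^{4\kappa L/n}\,\mathbb E\hat q .$$

Balancing the two factors gives the square root. Appendix A.2 contains the full proof. ∎

The same proposal gives a guarantee for smaller budgets.

**Proposition 1 (Below the threshold).** *Suppose Assumption 1 holds and $n\ge8\kappa$. In time $K^n\mathrm{poly}(d,T,K,n,\log(1/\delta))$ one can find, with probability at least $1-\delta$, a single Gaussian $q$ with*

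$$\mathrm{KL}(q\Vert\pi)\le24\kappa L/n+4n\log K .$$

For $8\kappa\log_2K\le B\le\mathcal E$, the choice $n=\lceil B/\log_2K\rceil$ gives error $O(\kappa L\log K/B)$ in time $2^B$, up to polynomial factors.

### 4.2 Logarithmic regret

In round $t$, a learner chooses a sampling procedure with output law $\rho_t$, and then observes $p_t$. Its regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\mathrm{KL}(\rho_t\Vert p_t)-\min_\rho\sum_{t=1}^T\mathrm{KL}(\rho\Vert p_t).$$

**Assumption 2 (Bounded diameter).** All components satisfy the covariance condition in Assumption 1, and any two components $q,q'$ satisfy $\mathrm{KL}(q'\Vert q)\le L$. The learner knows $\kappa$, $L$ and one component in advance.

Taking $\rho$ to be a component in (2) shows that every pool of mixtures of these components has disagreement at most $L$.

**Theorem 2 (Regret bound).** *There is a learner using time $e^{C\mathcal E}\mathrm{poly}(d,t,K)$ in round $t$ such that, on every stream satisfying Assumption 2,*

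$$\mathrm{Reg}_T\le C\kappa^2(1+L)^2\log(eT).$$

The learner applies Theorem 1 to OMD with $\eta_t=1/t$. The regret bound is dimension-free.

### 4.3 Matching lower bounds

We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi & Raghavendra, 2017). By the standard linear-size reductions (Papadimitriou & Yannakakis, 1991; Alimonti & Kann, 2000), it implies the following statement, which is all we need.

**Assumption 3 (Gap-ETH).** There are $d_0\in\mathbb N$ and $\gamma,c_0\in(0,1]$ with the following property. No randomized algorithm running in time $O(2^{c_0N})$ estimates the maximum cut within $\gamma N$, with probability $2/3$, on every $N$-vertex graph of maximum degree at most $d_0$.

**Theorem 3 (Optimality).** *Under Assumption 3 there is $c>0$ such that the following holds. Let $K\ge2$, $\kappa$, $L$ and $T\le2^B$ be positive integer functions of an integer $B$, computable in time $\mathrm{poly}(B)$, such that for all large $B$*

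$$\kappa\log_2K\le B\le c\sqrt{\kappa L\log K}.$$

*Put $\Gamma=c\kappa L\log K/B$. Consider inputs satisfying Assumption 2 whose dimension and number of distinct mixtures are at most $B/c$. No randomized algorithm performs any one of the following tasks on all such inputs, for all large $B$.*

*(a) In time $2^B$, sample from a law $\rho$ with $\mathrm{TV}(\rho,\pi)\le1/2$.*

*(b) In time $2^B$, sample from a possibly random law $\rho$ that satisfies $\mathrm{KL}(\rho\Vert\pi)\le\Gamma$ with probability at least $1/2$.*

*(c) In time $2^B$, estimate $\log Z$ within $\Gamma$ with probability at least $2/3$.*

*(d) With time $2^B$ per round, achieve $\mathbb E\,\mathrm{Reg}_T\le\Gamma T$ on i.i.d. streams.*

Theorems 1 and 3 and Proposition 1 exhibit an abrupt transition. As the budget exponent $B$ grows, the optimal KL error decreases like $1/B$, and no sampler improves on a single Gaussian by more than a constant factor in the worst case. The error is still of order $\mathcal E$ at $B=c\mathcal E$. At $B=C\mathcal E$, sampling to any fixed accuracy becomes possible.

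The other branch of (1) is also optimal. Decreasing $\kappa$ only shrinks the class of inputs, so one may apply Theorem 3 with $\kappa$ equal to a small multiple of $L/\log K$. When $L=O(\log K)$, the factor $e^L$ is already polynomial in $K$.

For variational algorithms, no complexity assumption is needed.

**Proposition 2 (Size of the variational family).** *If $L\ge C\kappa\log K$, there is an input satisfying Assumption 2 such that every mixture $\rho$ of $M$ Gaussians, with arbitrary covariances, has*

$$\mathrm{KL}(\rho\Vert\pi)\ge c\mathcal E-\log M .$$

*On the i.i.d. stream drawn from this input, every learner that plays such mixtures has $\mathbb E\,\mathrm{Reg}_T\ge(c\mathcal E-\log M)T$ for all $T$.*

Hence the regret guarantee of exact OMD does not transfer to a variational family of fixed size, however accurately each step is optimized.

## 5 Sampling Beyond Gaussian Mixtures

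When all covariances equal $I$, a pool has the form $e^f\mathcal N(0,I)$, up to normalization, with $f$ convex. If the means have norm at most $R$, the gradients of $f$ lie in a set $G$ of Gaussian width

$$\mathsf w(G):=\mathbb E\sup_{g\in G}\langle g,\xi\rangle\le R\sqrt{2\log K}.$$

This matches the square-root exponent. We now show that the width bounds the cost for every convex $f$, given only values and subgradients.

### 5.1 Convex log-potentials

Let $\nu_0$ be a probability measure on $\mathbb R^d$ such that $\Psi(g)=\log\int e^{\langle g,y\rangle}d\nu_0(y)$ is finite and $\nabla^2\Psi\preceq I$. Write $q_g(y)=e^{\langle g,y\rangle-\Psi(g)}$ for its tilts. We assume oracles that evaluate $\Psi$ and $\nabla\Psi$ and that sample from $q_g\nu_0$. For the standard Gaussian and for the uniform measure on $\{\pm1\}^d$, each call takes time $O(d)$.

**Theorem 4 (Convex tilts).** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $R$-Lipschitz, and let $\pi=e^f\nu_0/Z$. Suppose that, for given $\chi\ge1$ and $\theta\in\{1,2\}$,*

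$$\mathbb Ef(y+\sigma\xi)\le f(y)+\chi\sigma^\theta\qquad\text{for all }y\in\mathbb R^d,\ \sigma\ge1.\tag{5}$$

*Set $\mathcal K=\chi+\log(2+R)$ if $\theta=1$, and $\mathcal K=\chi\log(2+R^2/\chi)$ if $\theta=2$. For $\delta\in(0,1/3]$, the guarantees of Theorem 1 can be achieved with $e^{C\mathcal K}\delta^{-C}$ oracle calls, evaluations of $f$ and its subgradients, and vector operations.*

Condition (5) holds in two basic cases.

- **Small gradient width.** If all subgradients lie in $G$, then (5) holds with $\theta=1$ and $\chi=\max\{1,\mathsf w(G)\}$. The cost is $e^{O(\mathsf w(G))}\mathrm{poly}(R,1/\delta)$. This exponent is optimal under Assumption 3 (Appendix A.4).
- **Small Laplacian.** If $f\in C^2$ and $\Delta f\le2\chi$, the heat equation gives (5) with $\theta=2$. The cost is $(2+R^2/\chi)^{O(\chi)}\mathrm{poly}(1/\delta)$, comparable to a grid search in dimension $O(\chi)$. The function $f$ may nevertheless depend on all $d$ coordinates.

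The second case covers full products of mixtures, whose weights do not sum to one.

**Corollary 1 (Products of mixtures).** *Let $p_1,\dots,p_T$ be Gaussian mixtures with covariances $I$ and means of norm at most $R_0$. The density proportional to $\prod_tp_t$, which has $K^T$ components, can be sampled within total variation $\delta$ in time $(2+T)^{C(1+R_0^2)}\mathrm{poly}(d,K,1/\delta)$.*

*Proof.* In the variable $z=\sqrt T\,y$, the density is proportional to $e^{f(z)-|z|^2/2}$, where

$$f(z)=\sum_t\log\sum_k\alpha_{tk}\exp\bigl(\langle m_{tk},z\rangle/\sqrt T-|m_{tk}|^2/2\bigr).$$

This function is convex and $R_0\sqrt T$-Lipschitz, and $\Delta f\le R_0^2$. Apply Theorem 4 with $\theta=2$ and $\chi=1+R_0^2$. ∎

### 5.2 Annealed proposals

Let $f^*$ be the convex conjugate of $f$, and define

$$\Phi(z)=\arg\min_g\bigl\{f^*(g)+\tfrac12|g-z|^2\bigr\}=z-\mathrm{prox}_f(z).$$

The subgradient method for strongly convex functions computes $\Phi(z)$ within distance $1$ in $O(1+R^2)$ steps.

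> **Algorithm 2: Annealed proposal.**
> **Input:** a level $u\ge\chi$.
> 1. Set $\hat g=0$ and $r=R$.
> 2. While $r\ge8\sqrt u$, do the following. Choose $\sigma$ with $\chi\sigma^\theta=r^2/64$. Replace $\hat g$ by $\Phi(\hat g+\nabla\Psi(\hat g)+\sigma\xi)$, computed within distance $1$ using a fresh $\xi$. Halve $r$.
> 3. Return the density $q_{\hat g}$.

*Sketch of Proof of Theorem 4.* Fix any near-minimizer $g$ of the nonconvex function $f^*-\Psi$. Each step halves the distance bound to $g$ with probability at least $\frac14\exp(-C\chi\sigma^{\theta-2})$, in every dimension. Hence Algorithm 2 lands near each such $g$ with probability $e^{-O(\mathcal K)}$. Condition (5) also bounds the local Gaussian width of the set of near-minimizers, which makes $q_{\hat g}$ a valid proposal for Algorithm 1. Appendix A.5 contains the full proof. ∎

## 6 Conclusion

We determined the cost of mirror descent for Gaussian-mixture Schrödinger bridges. One exponent governs sampling the exact iterate, estimating its normalizer, and achieving low regret. It also bounds from below the logarithm of the number of Gaussians that a variational method needs. For general convex log-potentials, the corresponding exponent is a Gaussian width.

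**Limitations.** The constants in the exponents are not optimized, and the dependence on $1/\delta$ is polynomial. Theorem 3 is conditional and concerns worst-case inputs. Its regret statement covers horizons up to $2^B$. Our results address computation and regret, and do not remove any bias shared by the estimates $\pi_t^\circ$.

**Future research.** It remains open whether the error in Proposition 1 is attainable as a per-round regret on adversarial streams, and whether Theorem 4 extends to nonconvex $f$ of small gradient width.

## A Theoretical Details and Proofs

### A.1 Resampling and Gaussian subsampling

**Lemma 1 (Resampling).** *Let $\pi=P/Z$, and let $\hat q$ be a random positive density with respect to the same reference measure. Suppose that every $y$ outside a set of $\pi$-measure at most $\delta$ satisfies*

$$\Pr[\hat q(y)\ge\pi(y)/H]\ge1/H .$$

*Then Algorithm 1 gives $\mathbb E|\hat Z/Z-1|\le5\delta$ and $\mathrm{TV}(\mathrm{Law}(Y),\pi)\le5\delta$. Moreover, the density of $Y$ is at most $M'\,\mathbb E\hat q$.*

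*Proof.* For every event $S$ we have $\mathbb E[W_1\mathbf 1_S(Y_1)]=Z\pi(S)$. Also,

$$\mathbb E\bigl[W_1\mathbf 1\{W_1>ZHM\}\bigr]=Z\int\Pr\Bigl[\bar q_1(y)<\frac{\pi(y)}{HM}\Bigr]d\pi(y)\le Z\bigl(\delta+(1-1/H)^M\bigr)\le2\delta Z .$$

Split each weight according to whether it exceeds $ZHM$. The average of the small parts has variance at most $Z^2HM/M'\le\delta^2Z^2$. The large parts contribute at most $4\delta Z$ to $\mathbb E|\hat Z-Z|$. This proves the first claim.

Let $\beta=\sum_iW_i\mathbf 1_S(Y_i)/\sum_iW_i\in[0,1]$. Then $\Pr[Y\in S]=\mathbb E\beta$ and $\pi(S)=\mathbb E[\beta\hat Z/Z]$, which proves the second claim. The last claim holds because $Y$ is one of $M'$ points, each with density $\mathbb E\hat q$. ∎

Write $i=(t,k)$. For a probability vector $w$ on these indices, let $q_w\propto\prod_iq_i^{w_i}$. This is a Gaussian with precision $A_w=\sum_iw_iA_i$ and mean $A_w^{-1}\sum_iw_iA_im_i$. By (2),

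$$\sum_iw_i\log q_i=\log q_w-D(w),\qquad D(w):=\sum_iw_i\mathrm{KL}(q_w\Vert q_i).\tag{6}$$

We use the function $\phi(x)=x-1-\log x$. Integrating $\phi'$ gives

$$\phi(x)\ge\frac{(x-1)^2}{2\max\{1,x\}}.\tag{7}$$

**Lemma 2 (Subsampling).** *Let $\hat w$ be the empirical distribution of $n\ge\kappa$ independent draws from $w$. Then*

$$\mathbb E\,\mathrm{KL}(q_{\hat w}\Vert q_w)\le\frac{4\kappa}nD(w),\qquad \mathbb E\log q_{\hat w}(y)\ge\log q_w(y)-\frac{4\kappa}nD(w)\quad\text{for every }y .$$

*Proof.* By (6), $\mathbb E\log q_{\hat w}(y)-\log q_w(y)=\mathbb ED(\hat w)-D(w)$ does not depend on $y$. Integrating against $q_w$ shows that it equals $-\mathbb E\,\mathrm{KL}(q_w\Vert q_{\hat w})$. It therefore suffices to bound the expected divergence in both directions.

By affine invariance, assume $q_w=\mathcal N(0,I)$, so that $\sum w_iA_i=I$ and $\sum w_iA_im_i=0$. Then $2D(w)=D_1+D_2$, where

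$$D_1=\sum_iw_i\operatorname{tr}\phi(A_i),\qquad D_2=\sum_iw_i\,m_i^\top A_im_i .$$

Writing $q_{\hat w}=\mathcal N(\hat m,\hat A^{-1})$, we have

$$2\mathrm{KL}(q_w\Vert q_{\hat w})=\operatorname{tr}\phi(\hat A)+\hat m^\top\hat A\hat m,\qquad 2\mathrm{KL}(q_{\hat w}\Vert q_w)=\operatorname{tr}\phi(\hat A^{-1})+|\hat m|^2 .$$

*Trace terms.* Since $\phi(x)+\phi(1/x)=(x-1)^2/x$ and $\hat A\succeq A_0$, each trace is at most $\operatorname{tr}[(\hat A-I)A_0^{-1}(\hat A-I)]$. The matrix $\hat A-I$ is an average of $n$ independent centered matrices. Moreover, $A_i+I\preceq2\kappa A_0$. By (7), the expectation of this bound equals

$$\frac1n\sum_iw_i\operatorname{tr}[(A_i-I)A_0^{-1}(A_i-I)]\le\frac{2\kappa}n\sum_iw_i\operatorname{tr}[(A_i-I)^2(A_i+I)^{-1}]\le\frac{4\kappa}nD_1 .$$

*First mean term.* The vector $\hat b=\hat A\hat m$ is an average of $n$ independent centered vectors $A_im_i$. Since $A_0^{-1}\preceq\kappa A_i^{-1}$,

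$$\mathbb E\,\hat m^\top\hat A\hat m\le\mathbb E\,\hat b^\top A_0^{-1}\hat b\le\kappa D_2/n .$$

*Second mean term.* Add one more independent draw. Relabel the drawn parameters as $(m_j,A_j)$ for $j\le n+1$, and put $\ell_j(m)=(m-m_j)^\top A_j(m-m_j)$. The vector $\hat m$ minimizes $\sum_{j\le n}\ell_j$. Let $\tilde m$ minimize $\sum_{j\le n+1}\ell_j$. The first-order conditions give

$$\hat m-m_{n+1}=\bigl(I+(n\hat A)^{-1}A_{n+1}\bigr)(\tilde m-m_{n+1}).$$

Since $A_{n+1}\preceq\kappa\hat A$, it follows that $\ell_{n+1}(\hat m)\le(1+\kappa/n)^2\ell_{n+1}(\tilde m)$. By exchangeability and the optimality of $\tilde m$, we have $\mathbb E\ell_{n+1}(\tilde m)\le\mathbb E\ell_{n+1}(0)=D_2$. By independence, $\mathbb E\ell_{n+1}(\hat m)=\mathbb E|\hat m|^2+D_2$. Hence $\mathbb E|\hat m|^2\le3\kappa D_2/n$, which completes the proof. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

Let $\mathcal W=\{w\ge0:\sum_kw_{tk}=\lambda_t\text{ for all }t\}$, and define

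$$J(w)=D(w)+\sum_{t,k}w_{tk}\log\frac{w_{tk}}{\lambda_t\alpha_{tk}}\ \ge\ D(w),\qquad J_*=\min_{\mathcal W}J .$$

Apply the Gibbs variational formula to each $\log p_t(y)$ and use (6). This gives

$$P(y)=\max_{w\in\mathcal W}e^{-J(w)}q_w(y).\tag{8}$$

Integrating shows that $J_*\ge L_0$.

Let $\hat q$ be the sub-pool (4) with $n\ge4\kappa$, and put $Q=\mathbb E\hat q$. Write $\Pr_w$ and $\mathbb E_w$ when its indices are drawn from $w\in\mathcal W$ instead. Since $w_{tk}\le\lambda_t$,

$$\Pr\ \ge\ K^{-n}\Pr\nolimits_w .\tag{9}$$

Fix $y$, and let $w$ attain the maximum in (8). Lemma 2 and $D(w)\le J(w)$ give

$$\mathbb E_w\log\hat q(y)\ \ge\ \log P(y)+\Bigl(1-\frac{4\kappa}n\Bigr)J_*\ \ge\ \log\pi(y)-\tau,\qquad\tau:=\frac{4\kappa L}n.\tag{10}$$

**Proof of Theorem 1.** If $L<4\kappa\log K$, then $L\le2\mathcal E$. By (3), Lemma 1 applies with the deterministic proposal $\sum_t\lambda_tp_t$ and $H=e^L$.

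Otherwise, take $n=\lceil2\sqrt{\kappa L/\log K}\rceil\ge4\kappa$. Then $n\log K\le4\mathcal E$ and $\tau\le2\mathcal E$. Define $v\geq 1$ by $e^v=2K^ne^\tau/\delta$. For a point $y$ with maximizer $w$, set

$$X=\log\hat q(y)-\log\pi(y)+\tau .$$

By (10), $\mathbb E_wX\ge0$. Call $y$ *exceptional* if $\Pr_w[X<-v]\ge1/2$.

At an exceptional point, $\mathbb E_wX_+\ge v/2$ and $\beta:=\Pr_w[X>0]\le1/2$. Jensen's inequality on the event $\{X>0\}$ gives

$$\mathbb E_we^X\ge\beta e^{v/(2\beta)}\ge\tfrac12e^v,$$

because the middle expression decreases in $\beta$ on $(0,v/2]$. By (9),

$$Q(y)\ge\tfrac12K^{-n}e^{v-\tau}\pi(y)=\pi(y)/\delta .$$

Since $Q$ is a probability density, the exceptional points have $\pi$-measure at most $\delta$.

At every other point, (9) gives $\Pr[\hat q(y)\ge e^{-v-\tau}\pi(y)]\ge\frac12K^{-n}$. Thus Lemma 1 applies with $H=e^{v+\tau}\le2e^{8\mathcal E}/\delta$. Algorithm 1 generates and evaluates $MM'$ Gaussians, each in time $\mathrm{poly}(d,T,K,n)$. Replacing $\delta$ by $\delta/5$ completes the proof. ∎

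**Proof of Proposition 1.** Combine the first inequality in (10) with Jensen's inequality and (9). This gives $Q\ge K^{-n}e^{(1-4\kappa/n)J_*}P$. Integrating and using $n\ge8\kappa$, we obtain

$$J_*\le(1+8\kappa/n)(L_0+n\log K).$$

For a Gaussian $q$, the score

$$\mathcal S(q)=-\sum_t\lambda_t\log\sum_k\alpha_{tk}e^{-\mathrm{KL}(q\Vert q_{tk})}$$

has a closed form. The Gibbs formula, (6) and (8) give

$$\mathcal S(q)=\min_{w\in\mathcal W}\{\mathrm{KL}(q\Vert q_w)+J(w)\}\ \ge\ \mathrm{KL}(q\Vert\pi)+L_0 .$$

Let $w$ minimize $J$. By Lemma 2, Markov's inequality and (9), a sub-pool has score at most $(1+8\kappa/n)J_*$ with probability at least $\frac12K^{-n}$. Return the sub-pool of smallest score among $\lceil2K^n\log(1/\delta)\rceil$ independent ones. With probability at least $1-\delta$,

$$\mathrm{KL}(q\Vert\pi)\le(1+8\kappa/n)^2(L_0+n\log K)-L_0\le24\kappa L/n+4n\log K.\qquad∎$$

### A.3 Proof of Theorem 2

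Put $\zeta=1/(2\kappa)$.

**Lemma 3.** *Under Assumption 2, any two mixtures $p,p'$ of the components satisfy $\int p'^{\,1+\zeta}p^{-\zeta}\le e^L$.*

*Proof.* The integrand is jointly convex in $(p',p)$, so it suffices to treat two components. Normalize them to $q'=\mathcal N(0,I)$ and $q=\mathcal N(A^{-1}b,A^{-1})$, where $A\preceq\kappa I$. The eigenvalues $x_j$ of $\zeta(A-I)$ lie in $[-1/2,1/2]$. Gaussian integration in an eigenbasis gives

$$\log\int q'^{\,1+\zeta}q^{-\zeta}=\zeta\,\mathrm{KL}(q'\Vert q)+\frac12\sum_j\Bigl(-\log(1-x_j)-x_j+\frac{\zeta^2b_j^2}{1-x_j}\Bigr).$$

The last term is at most $\zeta^2(\frac12\Vert A-I\Vert_F^2+|b|^2)$. By (7), this is at most $2\kappa\zeta^2\mathrm{KL}(q'\Vert q)$. The total is at most $2\zeta L\le L$. ∎

**Exact iterates.** Let $\pi^{(t)}=P_t/Z_t$ be the uniform pool of $p_1,\dots,p_t$. Evaluate (2) for this pool at $\rho=\pi^{(t-1)}$, multiply by $t$, and sum over $t$. The normalizers telescope, and

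$$\sum_{t=2}^T\mathrm{KL}(\pi^{(t-1)}\Vert p_t)-\min_\rho\sum_{t=1}^T\mathrm{KL}(\rho\Vert p_t)=\sum_{t=2}^Tt\,\mathrm{KL}(\pi^{(t-1)}\Vert\pi^{(t)}).\tag{11}$$

We have $P_t=P_{t-1}e^{h_t/t}$, where $h_t=\log p_t-\frac1{t-1}\sum_{s<t}\log p_s$. Taylor's formula for the log-normalizer gives

$$\mathrm{KL}(\pi^{(t-1)}\Vert\pi^{(t)})\le\frac1{2t^2}\sup_{\pi'}\mathrm{Var}_{\pi'}(h_t),$$

where $\pi'$ ranges over pools of $p_1,\dots,p_t$.

By (3), $\pi'\le e^L\bar p$ for a mixture $\bar p$ of components. Lemma 3 and $\int\bar p^{1-\zeta}p_s^\zeta\le1$ imply

$$\mathbb E_{\pi'}\exp\bigl(\zeta|\log(p_s/\bar p)|\bigr)\le2e^{2L}.$$

Hence $\Vert\log(p_s/\bar p)\Vert_{L^2(\pi')}\le C\kappa(1+L)$. The function $h_t$ is a difference of two averages of these functions. Therefore (11) is at most $C\kappa^2(1+L)^2\log T$.

**Sampling error.** In round $1$, play the known component, at cost at most $L$. In round $t\ge2$, run the sampler of Theorem 1 for $\pi=\pi^{(t-1)}$ with $\delta=t^{-2}$. Let $\rho$ be its output law, and write $p=p_t$.

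Applying (3) to each sub-pool and using Lemma 1 gives $\rho\le M'e^L\bar p$ for a mixture $\bar p$ of components. By Lemma 3,

$$\int\rho^{1+\zeta}p^{-\zeta}\le\Lambda:=M'^2e^{3L},\qquad\log\Lambda\le C\bigl(L+\log(1/\delta)\bigr).$$

Write $\rho=\rho_1+\rho_2$ with $\rho_1=\min\{\rho,\pi\}$. Then $\beta:=\int\rho_2=\int(\pi-\rho_1)\le\delta$. The log-sum inequality gives

$$\mathrm{KL}(\rho\Vert p)\le\int\rho_1\log\frac{\pi}{(1-\delta)p}+\int\rho_2\log\frac{\rho}{\delta p}.$$

By Jensen's inequality,

$$\int(\pi-\rho_1)\log\frac p\pi\le\beta\log\frac1\beta,\qquad\int\rho_2\log\frac\rho p\le\frac\beta\zeta\log\frac\Lambda\beta .$$

Both bounds increase in $\beta$ on $[0,1/e]$. Consequently,

$$\mathrm{KL}(\rho\Vert p)\le\mathrm{KL}(\pi\Vert p)+C\kappa\delta\bigl(L+\log(1/\delta)\bigr).$$

These errors sum to at most $C\kappa(1+L)$, which proves the theorem. ∎

### A.4 Proofs of Theorem 3 and Proposition 2

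**Construction.** Take a graph with $N$ vertices, $d\ge1$ edges and maximum degree at most $d_0$. Suppose that

$$\kappa\log_2K\le N\le c_1\sqrt{\kappa L\log K},\tag{12}$$

where $c_1$ is a small constant.

Orient the edges, and let $v_i\in\{0,\pm1\}^d$ be the signed incidence vector of vertex $i$. For $\sigma\in\{\pm1\}^N$, the vector $v_\sigma=\sum_i\sigma_iv_i$ satisfies $|v_\sigma|^2=4\,\mathrm{cut}(\sigma)$.

Let $s=\lfloor\log_2K\rfloor$. Color the graph greedily with $d_0+1$ colors, and split the color classes into independent sets $V_1,\dots,V_{T_0}$ of size at most $s$, with

$$\kappa\le N/s\le T_0\le(d_0+2)N/s .$$

Let $A_t$ be diagonal, with entry $\kappa$ on edges meeting $V_t$ and entry $1$ elsewhere. Put $a=\lfloor\sqrt{L/(5d_0s\kappa)}\rfloor$. By (12), $a\ge1$ when $c_1$ is small. Define

$$p_t=2^{-|V_t|}\sum_{\sigma\in\{\pm1\}^{V_t}}\mathcal N\Bigl(a\sum_{i\in V_t}\sigma_iv_i,\ A_t^{-1}\Bigr),\qquad\lambda_t=1/T_0 .$$

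Components may be repeated so that there are exactly $K$. Any two components are product measures that differ in at most $2d_0s$ coordinates. Each such coordinate contributes at most $\frac12(\kappa+4\kappa a^2)$ to their divergence. The total is at most $5d_0s\kappa a^2\le L$, so Assumption 2 holds.

Each edge meets exactly two of the sets $V_t$. Hence

$$\log P(y)=C_0-\frac h2|y|^2+\frac1{T_0}\sum_{i=1}^N\log\cosh\bigl(T_0b\langle v_i,y\rangle\bigr),\tag{13}$$

where $C_0$ is explicit, $h=1+2(\kappa-1)/T_0\in[1,3]$, and $b=\kappa a/T_0$. The choices of $a$ and $T_0$ give

$$b^2\ge\frac{\kappa L\log K}{40d_0(d_0+2)^2N^2}.\tag{14}$$

In particular, $b$ exceeds any prescribed constant once $c_1$ is small enough.

**The pool encodes the maximum cut.** Let $\sigma_i(y)$ be the sign of $\langle v_i,y\rangle$, and put

$$P_\sigma(y)=\exp\bigl(C_0-\tfrac h2|y|^2+b\langle v_\sigma,y\rangle\bigr).$$

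Since $|x|-\log2\le\log\cosh x\le|x|$,

$$2^{-N}\max_\sigma P_\sigma(y)\le P(y)\le P_{\sigma(y)}(y).$$

Also $\int P_\sigma=C_1e^{2b^2\mathrm{cut}(\sigma)/h}$ for an explicit $C_1$. Writing $\mathrm{OPT}$ for the maximum cut, we obtain

$$\bigl|\log(Z/C_1)-2b^2\,\mathrm{OPT}/h\bigr|\le N\log2.\tag{15}$$

Choose $c_1$ so that $b^2\gamma\ge9$, and put $\Gamma_0=b^2\gamma N$. The set $\mathcal B=\{y:\mathrm{cut}(\sigma(y))<\mathrm{OPT}-\gamma N\}$ satisfies

$$\pi(\mathcal B)\le4^Ne^{-2\Gamma_0/3}\le e^{-\Gamma_0/2}.$$

By data processing, every law $\rho$ therefore satisfies

$$\rho(\mathcal B)\le\frac{2\bigl(\mathrm{KL}(\rho\Vert\pi)+\log2\bigr)}{\Gamma_0}.\tag{16}$$

**Proof of Theorem 3.** Given a graph with $N$ large, set $B=\lfloor c_0N/3\rfloor$. If $c$ is small enough, then (12) holds, $d$ and $T_0$ are at most $B/c$, and (14) gives $\Gamma\le\Gamma_0/8$. The input has rational entries and is built in time $2^B\mathrm{poly}(N)$.

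In case (a), a sample lies outside $\mathcal B$ with probability at least $1/4$. By (16), the same holds in case (b). Such a sample gives a cut within $\gamma N$ of optimal. In case (c), (15) gives an estimate of $\mathrm{OPT}$ with error at most

$$\frac3{2b^2}\Bigl(\frac{\Gamma_0}8+N\log2\Bigr)\le\gamma N .$$

In case (d), feed the learner independent uniform draws from $p_1,\dots,p_{T_0}$. Each draw is independent of the law played in that round. Comparing with $\pi$ and using (2),

$$\mathbb E\,\mathrm{Reg}_T\ge\sum_{t=1}^T\mathbb E\,\mathrm{KL}(\rho_t\Vert\pi).\tag{17}$$

By (16), a sample from a uniformly chosen round lies outside $\mathcal B$ with probability at least $1/2$.

In cases (a), (b) and (d), repeat a constant number of times and keep the largest cut. In every case, we estimate $\mathrm{OPT}$ within $\gamma N$ with probability $2/3$, in time $2^{2B}\mathrm{poly}(N)=O(2^{c_0N})$. This contradicts Assumption 3. ∎

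**Optimality of the width exponent.** Take $h=1$ and let $b$ be a constant with $b^2\gamma\ge9$ in (13). This defines a convex tilt of $\mathcal N(0,I)$ with Lipschitz constant $O(\sqrt N)$. Its gradient width is at most $b\sum_i|v_i|=O(N)$. The bound on $\pi(\mathcal B)$ still holds, so Assumption 3 rules out sampling in time $e^{o(\mathsf w(G))}\mathrm{poly}(d,R)$.

**Proof of Proposition 2.** Apply the construction with $d_0=1$ to a perfect matching. Let $N$ be the largest even integer below the upper limit in (12). The lower limit holds when $L\ge C\kappa\log K$, and $N\ge c\mathcal E$.

By (13), $\pi$ is a product of $N/2$ copies of a symmetric density $\pi_1$. Up to normalization, $\pi_1$ is within a factor $2$ of $e^{2b|y|-hy^2/2}$. Put $z=2b/h$. For large $b$, each of the intervals $\pm[2z/3,4z/3]$ has $\pi_1$-mass at least $0.49$.

A Gaussian is unimodal, so it gives the longer interval between these two at least as much mass as one of them. It therefore has total variation distance at least $0.2$ from $\pi_1$. By Pinsker's inequality and superadditivity of KL with respect to a product measure, every Gaussian $q$ on $\mathbb R^d$ satisfies $\mathrm{KL}(q\Vert\pi)\ge0.04N$.

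For a mixture $\rho=\sum_{j\le M}\beta_jq_j$, it follows that

$$\mathrm{KL}(\rho\Vert\pi)=\sum_j\beta_j\mathrm{KL}(q_j\Vert\pi)-\sum_j\beta_j\mathrm{KL}(q_j\Vert\rho)\ge0.04N-\log M .$$

The regret bound follows from (17). ∎

### A.5 Proof of Theorem 4

All densities in this section are with respect to $\nu_0$.

We use Talagrand's comparison inequality in the following form (Vershynin, 2018, §8.6). Suppose $\mathbb Ee^{\langle g,X\rangle}\le e^{|g|^2/2}$ for all $g$, and $G$ lies in the ball of radius $r$ about the origin. Then, for every $s\ge0$, with probability at least $1-2e^{-s^2}$,

$$\sup_{g\in G}\langle g,X\rangle\le C\bigl(\mathsf w(G)+sr\bigr).$$

For Gaussian $\nu_0$, a sharp form of the next lemma is due to McMullen (1991); see also Mourtada (2023).

**Lemma 4.** *Every nonempty bounded set $G$ satisfies $\int\sup_{g\in G}q_g\,d\nu_0\le e^{C(1+\mathsf w(G))}$.*

*Proof.* Put $r^2=1+\mathsf w(G)$. By Sudakov's inequality, $G$ is covered by $e^{Cr^2}$ balls of radius $r$. For a ball with center $g_0$, convexity of $\Psi$ gives

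$$\log\frac{q_g}{q_{g_0}}(y)\le\langle g-g_0,\,y-\nabla\Psi(g_0)\rangle .$$

Since $\nabla^2\Psi\preceq I$, the vector $y-\nabla\Psi(g_0)$ satisfies the hypothesis of the comparison inequality under $q_{g_0}$. Integrating the tail bound shows that the part of $G$ in this ball contributes at most $e^{Cr^2}$. Sum over the balls. ∎

Define

$$U(g)=f^*(g)-\Psi(g),\qquad U_*=\min U,\qquad S_u=\{g:U(g)\le U_*+u\}.$$

The minimum exists because $U$ is lower semicontinuous and infinite outside the ball of radius $R$. Fenchel's inequality gives $e^f\ge e^{-U(g)}q_g$, with equality at $y$ when $g\in\partial f(y)$. Thus $Z\ge e^{-U_*}$. For a measurable choice $g(y)\in\partial f(y)$, it follows that

$$\pi(y)\le e^{-(U(g(y))-U_*)}\,q_{g(y)}(y).\tag{18}$$

Moreover, $f^*\ge\Psi+U_*$. Taking conjugates gives, for every $g$,

$$f(\nabla\Psi(g))\le\langle g,\nabla\Psi(g)\rangle-\Psi(g)-U_* .\tag{19}$$

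**Lemma 5 (Reaching near-minimizers).** *For $u\ge\chi$ and $g\in S_u$, Algorithm 2 at level $u$ satisfies*

$$\Pr\bigl[|\hat g-g|\le8\sqrt u\bigr]\ge p_*:=e^{-C\mathcal K}.$$

*Proof.* Initially $|\hat g-g|\le R$. Suppose $|\hat g-g|\le r$ at the start of a step. Since $r\ge8\sqrt u$, we have $\sigma\ge1$.

First consider the ideal input $z=g+x$, where $x=\nabla\Psi(g)+\sigma\xi$, and let $g'=\Phi(z)$. Strong convexity of the problem defining $\Phi$ gives

$$f^*(g)+\tfrac12|g-z|^2\ge f^*(g')+\tfrac12|g'-z|^2+\tfrac12|g'-g|^2 .$$

Expanding and applying Fenchel's inequality,

$$|g'-g|^2\le f^*(g)-f^*(g')+\langle g'-g,x\rangle\le f^*(g)+f(x)-\langle g,x\rangle .$$

By (5) and (19), $\mathbb E|g'-g|^2\le u+\chi\sigma^\theta\le r^2/32$. Hence $|g'-g|\le r/4$ with probability at least $1/2$.

The actual input is Gaussian with the same covariance $\sigma^2I$. Its mean differs from the ideal mean by at most $2r$, because $\nabla\Psi$ is $1$-Lipschitz. The likelihood ratio therefore has second moment at most $e^{4r^2/\sigma^2}$. By Cauchy–Schwarz, the same event has actual probability at least

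$$\tfrac14e^{-4r^2/\sigma^2}=\tfrac14\exp\bigl(-256\chi\sigma^{\theta-2}\bigr).$$

On this event, the new point is within $r/4+1\le r/2$ of $g$.

There are at most $\log_2(2+R/\sqrt\chi)$ steps. For $\theta=2$, multiplying the probabilities proves the claim. For $\theta=1$, the values of $\sigma$ decrease by factors of $4$ and stay at least $1$. Thus $\sum\sigma^{-1}\le4/3$, and the claim follows again. ∎

**Lemma 6 (Local width).** *For $u\ge\chi$ and any $g_0$, let $G_u(g_0)=\{g\in S_u:|g-g_0|\le8\sqrt u\}$. If this set is nonempty, its Gaussian width is at most $34\sqrt{\chi u}$.*

*Proof.* Put $x=\nabla\Psi(g_0)$. For $g\in G_u(g_0)$, smoothness of $\Psi$ and (19) give

$$f^*(g)\le\Psi(g_0)+\langle g-g_0,x\rangle+32u+U_*+u\le\langle g,x\rangle-f(x)+33u .$$

By Fenchel's inequality, $f(x+\sigma\xi)\ge f(x)+\sigma\langle g,\xi\rangle-33u$. Take the supremum over $g$ and then the expectation. For $\sigma\ge1$, (5) yields

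$$\sigma\,\mathsf w(G_u(g_0))\le\chi\sigma^2+33u .$$

Choose $\sigma=\sqrt{u/\chi}$. ∎

**The pool of relevant tilts.** Interpret a supremum of densities over the empty set as $0$. For $u\ge\chi$, Lemma 5 gives the pointwise bound

$$\sup_{g\in S_u}q_g\le p_*^{-1}\,\mathbb E\sup_{g\in G_u(\hat g)}q_g .$$

By Lemmas 4 and 6, the left side has integral at most $\exp(C\mathcal K+C\sqrt{\chi u})$. Apply (18) on the shells $S_{2^{j+1}u}\setminus S_{2^ju}$ to obtain

$$\pi\{y:g(y)\notin S_u\}\le\sum_{j\ge0}\exp\Bigl(-2^ju+C\mathcal K+C\sqrt{2^{j+1}\chi u}\Bigr).$$

Since $\chi\le2\mathcal K$, this is at most $\delta/2$ for $u=C_2(\mathcal K+\log(1/\delta))$ with $C_2$ large. Fix this level $u$.

**Quality of the proposal.** Smoothness of $\Psi$ gives

$$q_g^2/q_{\hat g}=e^{\Psi(2g-\hat g)+\Psi(\hat g)-2\Psi(g)}\,q_{2g-\hat g}\le e^{|g-\hat g|^2}q_{2g-\hat g}.$$

The set $2G_u(\hat g)-\hat g$ has width at most $68\sqrt{\chi u}\le68u$. By Lemma 4,

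$$\int\mathbb E\sup_{g\in G_u(\hat g)}\frac{q_g^2}{q_{\hat g}}\,d\nu_0\le e^{Cu}.\tag{20}$$

Call $y$ exceptional if $g(y)\in S_u$ and

$$\Pr\bigl[g(y)\in G_u(\hat g)\ \text{ and }\ q_{\hat g}(y)<\pi(y)/H\bigr]\ge p_*/2 .$$

By (18), $q_{g(y)}(y)\ge\pi(y)$. At an exceptional point, the integrand in (20) is therefore at least $\frac12p_*H\pi(y)$. With $H=4e^{Cu}/(p_*\delta)$, the exceptional points have $\pi$-measure at most $\delta/2$.

At every other point with $g(y)\in S_u$, Lemma 5 gives

$$\Pr[q_{\hat g}(y)\ge\pi(y)/H]\ge p_*/2\ge1/H .$$

Thus Lemma 1 applies with $P=e^f$, $\hat q=q_{\hat g}$ and $H\le e^{C\mathcal K}\delta^{-C}$. Each proposal costs $O((1+R^2)\log(2+R))\le e^{C\mathcal K}$ calls. Replacing $\delta$ by $\delta/5$ completes the proof. ∎
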